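# Sharp weak-selection thresholds for Birth–death cooperation on networks with at most five sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network can favor cooperation by sheltering two founders whose descendants compete as groups, but the groups need room. We determine how much room is required under Birth–death updating with averaged donation payoffs, when one loopless, strongly connected kernel governs both encounters and replacement. At weak selection, every four-site network requires a benefit–cost ratio above three, and every five-site network requires a ratio above $3/2$. These sharp bounds hold for reciprocal or directed contacts and for every distribution of the initial mutant site. They prove Chowdhury's dense five-site conjecture and make six the least population size at which the threshold can approach one. The proof uses no computer algebra. It shows that a configuration giving cooperators too large an advantage must pass into configurations that take the excess back. For reciprocal five-site networks, a threshold within $\varepsilon$ of $3/2$ forces the copying pattern of a protected five-cycle, up to $O(\varepsilon)$, and a contact contrast of order at least $\varepsilon^{-3}$. The restriction to weak selection matters. With a suitable saturating fecundity and strong selection, four sites suffice whenever benefit exceeds cost.

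## I. Introduction

A cooperator gains from its trait only when the individuals it meets share that trait. If encounters and offspring follow the same contacts, this requirement conflicts with reproduction. A well-rewarded cooperator mostly replaces other cooperators, whereas one that can spread is poorly rewarded. In a small population the conflict is severe, because every individual must send its offspring somewhere.

Under Birth–death updating, selection chooses a parent from the whole population, and the offspring replaces a neighbor. This rule disfavors cooperation at weak selection on regular graphs [1] and on weighted graphs whose sites are overwritten equally often [2]. Chowdhury showed that unequal reciprocal contacts remove the obstruction [3]. Two rarely overwritten sites, called *pins*, impose their traits on their *followers* and compete across a weak contact. The benefit–cost threshold can then approach three on a four-cycle, $3/2$ on a five-cycle and one on a six-site path.

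The response of any given network follows from neutral ancestry [4,5]. The difficulty is to exclude all better networks. For uniform and birth-associated mutant introduction, Ref. [3] determines the best threshold on every contact graph through four sites and on seventeen of the twenty-one connected five-site graphs. Its largest coefficient calculations have more than thirteen million terms. The four densest graphs are left as Conjecture 1, which asserts that none improves on $3/2$. That bound is proved there on the complete graph when the largest weight is at most $11/3$ times the smallest, and in several singular limits. For directed contacts on four or more sites, only the lower bound one is given, and sharp values are posed as a problem. Directionality is known to help cooperation in other models [6].

We prove the conjecture and solve the directed problem together. The obstruction on five sites has a simple origin. When two pairs hold opposite traits, the fifth individual sends at least half of its offspring into one of them. A pair that is well sheltered from this individual therefore has an exposed opponent. Converting the individual leaves that opponent in the minority, where it is quickly broken up. We turn this observation into two inequalities valid for every kernel, so no separation of contact scales is needed.

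The remainder in these inequalities also constrains nearly optimal reciprocal networks. A cubic contrast cost was found for the five-cycle under uniform introduction in Ref. [7]. We show that no five-site contact graph and no introduction rule can lower that exponent.

Section II writes the response as a sum over trait partitions. Section III proves the thresholds. Section IV treats nearly optimal contacts and strong selection, and Sec. V discusses the remaining questions. Appendix A proves the two five-site inequalities, Appendix B treats four sites, and Appendices C and D complete Sec. IV.

## II. Copying and the weak response

### A. Payoffs, kernels and introduction

We follow the model of Ref. [3], including its directed extension. Each of $N\ge2$ sites holds a cooperator, $n_i=1$, or a defector, $n_i=0$. A *kernel* is a row-stochastic matrix $P$ with zero diagonal whose directed graph is strongly connected. It is *reciprocal* if $P_{ij}=w_{ij}/s_i$ with $w_{ij}=w_{ji}\ge0$ and $s_i=\sum_jw_{ij}$. Payoffs and fecundities are

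$$
f_i=-cn_i+b(Pn)_i,\qquad F_i=\phi(\delta f_i)>0,
$$

where $c>0$, $b\ge0$ and $\phi(0)=\phi'(0)=1$. Site $i$ overwrites site $j$ at rate $F_iP_{ij}$. Dividing all rates by the total fecundity gives the usual Birth–death clock and the same fixation probabilities.

A single mutant is placed according to a distribution $\mu$, common to both traits and independent of $\delta$. It may depend on $P$. With $\vartheta_i=\sum_kP_{ki}$, uniform introduction has $\mu_i=1/N$ and birth-associated introduction has $\mu_i=\vartheta_i/N$. We write $\rho_C$ and $\rho_D$ for the fixation probabilities of a cooperative and a defective mutant.

### B. Reproductive flux across a cut

The reproductive values [8] form the positive probability vector $\pi$ solving $\sum_jP_{ij}\pi_j=\vartheta_i\pi_i$. The flux

$$
\gamma_{ij}=P_{ij}\pi_j
$$

is therefore conserved at every site. For a reciprocal kernel, $\pi_i=1/(Zs_i)$ with $Z=\sum_i1/s_i$, and $\gamma$ is symmetric.

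A mixed configuration determines a *cut* $S$, the unordered partition of sites by trait. We name a cut by a smallest side. With $j$ running over the side opposite to $i$, put

$$
x_i=\sum_jP_{ij},\qquad t_i=\sum_jP_{ji},\qquad O_i=\sum_j\gamma_{ij},\qquad I_i=\pi_it_i .
$$

Thus $x_i$ is the fraction of discordant encounters at $i$, and $O_i,I_i$ are its outgoing and incoming fluxes across the cut. Conservation makes the total crossing flux equal in the two directions. Define

$$
K_S=\sum_{i\in S}O_i=\sum_{i\in S}I_i,\qquad J_S=K_S-\sum_{i=1}^Nx_iO_i .
$$

The drift of $\Phi=\sum_i\pi_in_i$ is

$$
\sum_{i:\,n_i=1}F_iO_i-\sum_{i:\,n_i=0}F_iO_i=\delta(bJ_S-cK_S)+o(\delta),\tag{1}
$$

because a cooperator earns $b-c-bx_i$ and a defector earns $bx_i$.

At neutrality the cut is a Markov chain, with the same law in both invasions. Let $m_S$ be its expected total time in $S$, and set

$$
K=\sum_Sm_SK_S>0,\qquad J=\sum_Sm_SJ_S .
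$$

Occupation times are continuous in $\delta$. Integrating Eq. (1) until consensus therefore gives

$$
\rho_C-\rho_D=2\delta(bJ-cK)+o(\delta).
$$

If $J>0$, cooperation is favored at first order exactly when $b/c$ exceeds the threshold $R=K/J$. If $J\le0$, it is disfavored for every benefit. For reciprocal kernels, $K$ and $J$ are the contractions of Ref. [3] divided by $NZ$.

## III. Thresholds over all kernels

### A. The bound and the least population size

**Proposition 1 (Sharp thresholds through five sites).** *For Birth–death updating with averaged donation payoffs, take any loopless, strongly connected kernel on $N\in\{3,4,5\}$ sites and any common selection-independent introduction distribution. Then*

$$
3J<(N-3)K.\tag{2}
$$

*Whenever $J>0$, the weak-selection threshold satisfies $R>3$ on four sites and $R>3/2$ on five sites.*

*Proof.* Put $\nu_i=\sum_kP_{ki}^2$. A singleton cut has

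$$
K_{\{i\}}=\pi_i\vartheta_i,\qquad J_{\{i\}}=-\pi_i\nu_i<0.\tag{3}
$$

This settles $N=3$, as in Ref. [3]. Appendix B treats $N=4$. Sections III B and III C, with Appendix A, treat $N=5$. ∎

The constants cannot be improved. Give the four-cycle consecutive weights $(q,Q,q,1)$ and the five-cycle weights $(q,Q,Q,q,1)$. As $q\to\infty$ and $q^2/Q\to0$, their thresholds tend to $3$ and $3/2$ under both named introduction rules [3, Sec. III F]. Sufficiently weak added contacts change a threshold arbitrarily little.

Every five-site graph containing a five-cycle thus has the unattained threshold infimum $3/2$. This proves Conjecture 1 of Ref. [3] and fixes the four open entries of its classification: the wheel, $K_5$ less a two-edge path, $K_5$ less an edge, and $K_5$.

Reference [3] also proves that six-site paths approach threshold one and that no kernel reaches it. Under either named rule, the least size permitting a first-order advantage is consequently the following, whether or not directed contacts are allowed.

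| Benefit–cost ratio | Least number of sites |
|---|---|
| $b/c>3$ | 4 |
| $3/2<b/c\le3$ | 5 |
| $1<b/c\le3/2$ | 6 |
| $b/c\le1$ | none |

### B. Eliminating the singleton cuts

Regard $(N-3)K_S-3J_S$ as a reward earned per unit time in $S$. We must show that the expected total reward is positive. The cut $\{i\}$ is left at rate $1+\vartheta_i$, so by Eq. (3) each visit earns on average

$$
G_i=\pi_i\frac{(N-3)\vartheta_i+3\nu_i}{1+\vartheta_i}>0.\tag{4}
$$

Now let $N=5$. The other cuts are the ten pairs. Label a given pair $e=\{1,2\}$ so that $p_1=P_{12}$ is at least $p_2=P_{21}$. The cut moves to $\{1\}$ at rate $t_2$ and to $\{2\}$ at rate $t_1$. If the pair converts an outside site $v$, the new minority is the pair $f$ complementary to $\{1,2,v\}$. This happens at rate $r_{ef}=P_{1v}+P_{2v}$. We set $r_{ef}=0$ for intersecting pairs.

Every singleton visit is either initial or entered from a pair. Assigning its reward to that origin gives

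$$
2K-3J=\sum_i\mu_iG_i+\sum_em_e(U_e+L_e),\tag{5}
$$

where

$$
\begin{aligned}
U_e&=(1-p_1)O_1+(1-p_2)O_2\ge0,\\
L_e&=(1-2p_1)O_1+(1-2p_2)O_2+3\sum_{v\notin e}x_v(\gamma_{v1}+\gamma_{v2})+t_2G_1+t_1G_2 .
\end{aligned}\tag{6}
$$

The expected numbers of exits from $e$ and entries to $e$ agree, so

$$
(2-p_1-p_2+t_1+t_2)m_e=p_1m_{\{1\}}+p_2m_{\{2\}}+\sum_fm_fr_{fe}.
$$

The same balance at the singletons gives $(1+\vartheta_1)m_{\{1\}}\ge t_2m_e$ and $(1+\vartheta_2)m_{\{2\}}\ge t_1m_e$. Hence

$$
E_em_e\ge\sum_fm_fr_{fe},\tag{7}
$$

with the effective exit rate

$$
E_e=2-p_1-p_2+t_2\Bigl(1-\frac{p_1}{1+\vartheta_1}\Bigr)+t_1\Bigl(1-\frac{p_2}{1+\vartheta_2}\Bigr).\tag{8}
$$

Strong connectivity excludes $p_1=p_2=1$, so $E_e>0$.

### C. Deficit and repayment

Only the terms $L_e$ in Eq. (5) can be negative. Write $a^+=\max(a,0)$ and $a^-=(-a)^+$, and define

$$
Y_e=\max_{v\notin e}x_v,\qquad d_e=2p_1-1-2Y_e .
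$$

The quantity $d_e$ is positive when site 1 mainly meets its partner and all outside sites send little into the pair. The next statement bounds the deficit of such a sheltered pair and guarantees a surplus for an exposed one.

**Proposition 2 (Pair inequalities).** *For every five-site kernel and every pair $e=\{1,2\}$ with $p_1\ge p_2$,*

$$
L_e\ge-(d_e-p_2)^+O_1+(1-p_2)O_2.\tag{9}
$$

*If $v,z\notin e$ and $0<d\le2x_v-1-2x_z$, then also*

$$
L_e\ge d\,E_e(\gamma_{z1}+\gamma_{z2}).\tag{10}
$$

*Proof.* Appendix A derives both inequalities from one lower bound on Eq. (6). ∎

We now transfer surplus between adjacent cuts, in the manner of a discharging argument [9].

*Proof of Proposition 1 for $N=5$.* Equation (7) gives

$$
\sum_em_eL_e\ge\sum_em_e\Bigl[\sum_fr_{ef}\frac{L_f^+}{E_f}-L_e^-\Bigr].\tag{11}
$$

We show that each bracket is nonnegative. This is clear if $L_e\ge0$. Otherwise Eq. (9) forces $p_2<d_e\le1$.

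Fix $v\notin e$, and let $f$ be the complement of $\{1,2,v\}$. Site $v$ sends a fraction at least $1-Y_e$ into $f$, and site 1 sends at most $1-p_1$. Since

$$
2(1-Y_e)-1-2(1-p_1)=d_e,
$$

Eq. (10) applies to $f$ with outside sites $v,1$ and $d=d_e$. It gives $L_f/E_f\ge d_e(O_1-\gamma_{1v})$, where $O_1$ refers to the cut $e$.

Use $r_{ef}\ge P_{2v}$ and $P_{2v}\gamma_{1v}=P_{1v}\gamma_{2v}\le(1-p_1)\gamma_{2v}$. Summing over $v$ yields

$$
\begin{aligned}
\sum_fr_{ef}\frac{L_f^+}{E_f}&\ge d_e\bigl[(1-p_2)O_1-(1-p_1)O_2\bigr]\\
&\ge(d_e-p_2)O_1-(1-p_2)O_2\ \ge\ L_e^- .
\end{aligned}
$$

The last step is Eq. (9). Thus $\sum_em_eL_e\ge0$, and Eq. (5) gives $2K-3J\ge\sum_i\mu_iG_i>0$. ∎

## IV. Nearly optimal contacts and strong selection

### A. The geometry forced by a small gap

In the limiting five-cycle, pins 1 and 5 copy into followers 2 and 4. Both followers copy into site 3, which returns its offspring to them. Reference [3] identifies this as the extremal pattern within a class of two-pin limits. It is in fact forced on every nearly optimal reciprocal network. Let the *contrast* $H$ be the largest weight divided by the smallest positive weight.

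**Proposition 3 (Stability and contact cost).** *There is an absolute constant $C$ with the following property. Take any reciprocal five-site kernel and any common selection-independent introduction distribution with $J>0$, and put $\varepsilon=R-3/2$. The sites can be numbered so that*

$$
\min\{P_{12},\,P_{23},\,P_{54},\,P_{43},\,P_{32}+P_{34}\}\ge1-C\varepsilon.\tag{12}
$$

*Moreover, $H\ge C^{-1}\varepsilon^{-3}$.*

*Proof.* Appendix C keeps the remainder in Eq. (5) and examines a cut that carries a fixed fraction of the cost. ∎

The five-cycle $(q,q^3,q^3,q,1)$ has $H=q^3$ and $R=3/2+O(1/q)$ under both named rules [3, Appendix C 4]. Under either rule, the best five-site threshold with contrast at most $H$ is therefore $3/2+\Theta(H^{-1/3})$ as $H\to\infty$.

### B. Saturating fecundity

The barrier $b>c$ holds at every selection strength for every positive, strictly increasing fecundity [3, Proposition 3]. The bounds in Proposition 1 do not extend so far. If fecundity saturates, an exploiting defector reproduces little faster than a rewarded cooperator, and sharing followers becomes less costly.

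**Proposition 4 (Four sites at strong selection).** *Let $\phi$ be positive, continuous and strictly increasing, with $\phi(0)=1$.*

*(i) On at most three sites, $\rho_C<\rho_D$ for every kernel, introduction distribution, $b\ge0$ and $\delta>0$.*

*(ii) Suppose the limits $\phi_\pm=\phi(\pm\infty)$ are finite and positive, with $1/\phi_-+1/\phi_+<2$. For every $b>c$ and every sufficiently large $\delta$, some reciprocal weighting of the four-cycle has $\rho_C>1/4>\rho_D$ under uniform introduction.*

*Proof.* See Appendix D. ∎

The logistic map $\phi(x)=(3+2e^{5x})/(4+e^{5x})$ satisfies these conditions and has $\phi'(0)=1$.

## V. Discussion

The four-cycle, five-cycle and six-site path of Ref. [3] are optimal for their sizes at weak selection. Additional contacts, directed contacts and deliberate placement of the mutant cannot lower their threshold infima. On five sites the reason is that the individual outside two opposed pairs must reproduce into one of them. A sixth site removes this constraint, since the two extra individuals can reproduce into each other.

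The argument also explains why the bound is hard to see in a single configuration. A sheltered pair can have $J_S/K_S$ arbitrarily close to one. The factor $2/3$ appears only after that cut is charged for the singleton and pair cuts that follow it.

Three questions remain. We have not determined whether the bounds $3$ and $3/2$ persist at every selection strength for linear or exponential fecundity. Proposition 4 shows that a proof would have to use the shape of these maps. Proposition 3 fixes the contrast exponent, but not its leading coefficient or the graph attaining it. Finally, our stability proof uses symmetric flux, so it does not classify nearly optimal directed kernels.

## Appendix A: The pair inequalities

Throughout, $N=5$ and $e=\{1,2\}$. Fix an outside site $v$ and put $\alpha=P_{v1}$ and $\beta=P_{v2}$, so that $x_v=\alpha+\beta$.

### 1. A common lower bound

The two estimates in this subsection do not use the ordering of $p_1,p_2$. Put $\tau=\min(t_1,1)$. First,

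$$
G_1\ge\pi_1[p_2+t_1(2-\tau)].\tag{A1}
$$

To prove this, abbreviate $t=t_1\in[0,3]$ and $p=p_2$. We have $\vartheta_1=t+p$, and Cauchy–Schwarz over the three outside sites gives $3\nu_1\ge3p^2+t^2$. It suffices to show that

$$
2(t+p)+3p^2+t^2-(1+t+p)[p+t(2-\tau)]\ge0 .
$$

For $t\le1$, the left side is

$$
t^3+2p^2+p(1-3t+t^2)\ge p(1-3t+3t^2)\ge0,
$$

where we used $t^3+2p^2\ge t^4+p^2\ge2t^2p$. For $1\le t\le3$, it is $t(1-2p)+p+2p^2$. This affine function of $t$ is nonnegative at $t=0$ and equals $(1-p)(3-2p)\ge0$ at $t=3$.

Second,

$$
3\sum_{u\notin e}x_uP_{u1}+t_1t_2(2-\tau)\ge t_1(2x_v+t_2-\beta).\tag{A2}
$$

Assume $t_1>0$ and write $\alpha=\xi t_1$. The first term on the left is at least $3\alpha\beta+3\alpha^2+\frac32(t_1-\alpha)^2$. Also $t_2(2-\tau)\ge\beta(2-\tau)+t_2-\beta$. The left side minus the right side is thus at least

$$
t_1^2g(\xi)+\beta t_1(3\xi-\tau),\qquad g(\xi)=\tfrac92\xi^2-5\xi+\tfrac32>0 .
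$$

Since $t_1\ge\beta\tau$ and $\tau\le1$, this is at least

$$
\beta t_1\tau\,[g(\xi)+3\xi-1]=\beta t_1\tau\bigl(\tfrac92\xi^2-2\xi+\tfrac12\bigr)\ge0 .
$$

Insert Eqs. (A1) and (A2), and their versions with sites 1 and 2 exchanged, into Eq. (6). The result is

$$
\begin{aligned}
L_e\ge{}&(1-2p_1)O_1+(1-2p_2)O_2\\
&+(2x_v+t_2-\beta)I_1+(2x_v+t_1-\alpha)I_2+t_2\gamma_{21}+t_1\gamma_{12}.
\end{aligned}\tag{A3}
$$

Flux conservation and the definitions give

$$
X:=\gamma_{12}-\gamma_{21}=I_1-O_1=O_2-I_2,\qquad t_2\gamma_{12}=p_1I_2,\qquad t_1\gamma_{21}=p_2I_1.\tag{A4}
$$

### 2. The deficit bound

Choose $v$ with $x_v=Y_e$. By Eq. (A4),

$$
t_2(I_1+\gamma_{21})=t_2O_1+p_1I_2,\qquad t_1(I_2+\gamma_{12})=t_1O_2+p_2I_1 .
$$

Equation (A3) becomes

$$
L_e\ge(1-2p_1+t_2)O_1+(1-2p_2+t_1)O_2+(2Y_e-\beta+p_2)I_1+(2Y_e-\alpha+p_1)I_2 .
$$

Let $\lambda$ be the smaller of the coefficients of $I_1$ and $I_2$. The last two terms are at least $\lambda(I_1+I_2)=\lambda(O_1+O_2)$. We have $\lambda\ge p_2$ and $\lambda+t_2\ge\min(2Y_e+p_2,\,p_1)$. The resulting coefficient of $O_2$ is at least $1-p_2$, and that of $O_1$ is at least $\min(p_2-d_e,\,1-p_1)$. This proves Eq. (9).

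### 3. The repayment bound

Take $v,z,d$ as in Proposition 2, and note that $d\le1$. Put

$$
T_1=2(1-p_1)+t_2-\beta,\qquad T_2=2(1-p_2)+t_1-\alpha,\qquad \Lambda_i=2x_v-1+T_i .
$$

Both $T_i$ are nonnegative. Eliminating $O_1,O_2$ from Eq. (A3) gives

$$
L_e\ge\Lambda_1I_1+\Lambda_2I_2+2(p_1-p_2)X+t_2\gamma_{21}+t_1\gamma_{12}.\tag{A5}
$$

Since $p_1/(1+\vartheta_1)\ge p_1-\vartheta_1$ and $\beta\le1$,

$$
t_2\Bigl(1-\frac{p_1}{1+\vartheta_1}\Bigr)\le(t_2-\beta)+(1-p_1+t_1+p_2).
$$

Equation (8) then gives $E_e\le1+2t_1+T_1$. Using $P_{z1}\le t_1$ and $d+2P_{z1}\le2x_v-1$, we obtain

$$
dP_{z1}E_e\le t_1(d+2P_{z1}+T_1)\le t_1\Lambda_1 .
$$

The same argument applies to site 2, so

$$
\Lambda_iI_i\ge dE_e\gamma_{zi}\qquad(i=1,2).\tag{A6}
$$

If $X\ge0$, Eqs. (A5) and (A6) prove Eq. (10). This case includes all reciprocal kernels.

If $X<0$, Eq. (A4) gives $X\ge-I_2$ and $t_2\gamma_{21}\ge p_1I_2$. Therefore

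$$
L_e\ge\Lambda_1I_1+(1-p_1+2x_v+t_1-\alpha)I_2 .
$$

From $E_e\le(1-p_1)+1+t_1+t_2$ and $P_{z2}\le t_2$ we get

$$
dP_{z2}E_e\le t_2(1-p_1+d+t_1+P_{z2})\le t_2(1-p_1+2x_v+t_1-\alpha),
$$

because $d+P_{z2}\le2x_v-1$ and $\alpha\le1$. Multiplying by $\pi_2$ and adding Eq. (A6) for $i=1$ proves Eq. (10). ∎

## Appendix B: Four sites

For $N=4$, Cauchy–Schwarz gives $3\nu_i\ge\vartheta_i^2$, so Eq. (4) yields $G_i\ge\pi_i\vartheta_i$. In a cut $S$ with two sites on each side, let $i'$ be the partner of $i$. The cut moves to $\{i\}$ at rate $t_{i'}$. As in Eq. (5),

$$
K-3J=\sum_i\mu_iG_i+\sum_Sm_SL_S,\qquad L_S=3\sum_ix_iO_i-2K_S+\sum_it_{i'}G_i,
$$

where $S$ runs over the three such cuts. We show that every $L_S\ge0$.

Conservation gives $t_{i'}\pi_i\vartheta_i=t_{i'}O_i+(1-x_i)I_{i'}$, and $\sum_iI_i=2K_S$. With $(i,j)$ running over ordered pairs on opposite sides,

$$
L_S\ge\sum_{(i,j)}\gamma_{ij}(3x_i+t_{i'}-x_{j'}).
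$$

Here $t_{i'}-x_{j'}=P_{ji'}-P_{j'i}$. Let $M_i$ be the larger of the two rates into $i$ from the opposite side, and let $V_i$ be the sum of their squares. Then

$$
L_S\ge\sum_i(3x_i-M_i)O_i,\qquad \sum_ix_iO_i\ge\sum_{(i,j)}P_{ij}\gamma_{ij}=\sum_j\pi_jV_j .
$$

It remains to prove, for either side $\{1,2\}$, that

$$
M_1O_1+M_2O_2\le x_1O_1+x_2O_2+2\pi_1V_1+2\pi_2V_2.\tag{B1}
$$

Label the sites so that $W=\gamma_{21}-\gamma_{12}=O_1-I_1=I_2-O_2$ is nonnegative. The inequality $uv\le u^2/4+v^2$ gives $M_it_i\le\frac54V_i$. The left side of Eq. (B1) is therefore at most

$$
\tfrac54(\pi_1V_1+\pi_2V_2)+M_1W .
$$

Since $W\le\min(O_1,I_2)$, $x_1+P_{12}=1$ and $M_1\le1$,

$$
M_1W\le x_1O_1+\gamma_{12}M_1t_2 .
$$

Now $\gamma_{12}\le\pi_2$ and $\gamma_{12}\le\gamma_{21}\le\pi_1$. Also $M_1t_2\le\frac34M_1^2+\frac13t_2^2\le\frac34V_1+\frac23V_2$. Hence $\gamma_{12}M_1t_2\le\frac34\pi_1V_1+\frac23\pi_2V_2$, which proves Eq. (B1). It follows that $K-3J\ge\sum_i\mu_iG_i>0$. ∎

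## Appendix C: Nearly optimal reciprocal networks

### 1. A larger remainder

For a reciprocal five-site kernel, $I_i=O_i$ in every cut. For a pair labeled with $p_1\ge p_2$, put

$$
\kappa_e=\max\{0,\ 2p_2-1,\ p_2-2Y_e\}\le p_2 .
$$

Both inequalities of Proposition 2 remain true with $L_e-\kappa_eK_e$ in place of $L_e$. For Eq. (10), the proof with $X=0$ discarded the term $t_2\gamma_{21}+t_1\gamma_{12}=p_1O_2+p_2O_1\ge\kappa_eK_e$.

For Eq. (9), suppose $\kappa_e>0$. The identity

$$
2\vartheta_1+3p_2^2-2p_2(1+\vartheta_1)=2t_1(1-p_2)+p_2^2
$$

gives $G_1\ge2\gamma_{21}$, and likewise $G_2\ge2\gamma_{12}$. Equation (6) then gives $L_e\ge(1-2p_1+2p_2)O_1+O_2$. After subtraction of $\kappa_eK_e$, the coefficient of $O_2$ is at least $1-p_2$. That of $O_1$ is either $2-2p_1$ or $p_2-d_e$, as required.

The argument of Sec. III C now yields

$$
\sum_i\mu_iG_i+\sum_em_e(U_e+\kappa_eK_e)\le2K-3J=2\varepsilon J\le2\varepsilon K.\tag{C1}
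$$

### 2. Locating the pins

Write $A\lesssim B$ when $A$ is at most an absolute constant times $B$. We may assume that $\varepsilon$ is below a small absolute constant, since otherwise Proposition 3 holds after enlarging $C$.

Assign singleton visits to their origins as in Eq. (5), now for the reward $K_S$. We have $K_{\{i\}}/(1+\vartheta_i)\le G_i/2$ and $t_2K_{\{1\}}=t_2O_1+p_1I_2\le3O_1+I_2$. Thus

$$
K\le\tfrac12\sum_i\mu_iG_i+5\sum_em_eK_e .
$$

By Eq. (C1), $\sum_em_eK_e\ge K/10$. There are ten pairs, each with six crossing contacts. After renumbering the sites,

$$
m_{\{1,2\}}\gamma_{15}\ge K/600.\tag{C2}
$$

Equation (C1) gives $U_{\{1,2\}}\lesssim\varepsilon\gamma_{15}$ and $\kappa_{\{1,2\}}\lesssim\varepsilon$. The first bound forces $1-P_{12}\lesssim\varepsilon$, and the second then forces $P_{21}\le2/3$. Using the first bound again,

$$
\gamma_{23}+\gamma_{24}+\gamma_{25}\lesssim\varepsilon\gamma_{15}.\tag{C3}
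$$

Division by $\pi_5$ shows that $P_{25}\lesssim\varepsilon$. Number the other two sites so that $P_{23}\ge P_{24}$. Then $P_{23}\ge1/8$.

Every cut has exit rate at most five, so $m_{\{4,5\}}\ge P_{23}m_{\{1,2\}}/5$. Also $U_{\{4,5\}}\ge(1-P_{54})\gamma_{15}$. The same statements hold with 3 and 4 exchanged. Equations (C1) and (C2) give

$$
P_{23}(1-P_{54})\lesssim\varepsilon,\qquad P_{24}(1-P_{53})\lesssim\varepsilon .
$$

Hence $1-P_{54}\lesssim\varepsilon$, and then $P_{24}\lesssim\varepsilon$.

We also have $K\lesssim m_{\{4,5\}}\gamma_{15}$, the mirror image of Eq. (C2). The same reasoning gives $P_{45}\le2/3$, $P_{41}\lesssim\varepsilon$ and $P_{42}(1-P_{13})\lesssim\varepsilon$. Since $P_{13}\le1-P_{12}$, it follows that $P_{42}\lesssim\varepsilon$.

### 3. Return copying and contrast

Equation (C3) and $\gamma_{15}=P_{51}\pi_1=P_{15}\pi_5$ imply

$$
\pi_3\le8\gamma_{23}\lesssim\varepsilon\gamma_{15}\lesssim\varepsilon^2\min(\pi_1,\pi_5).\tag{C4}
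$$

Symmetry of the flux gives $P_{31}\pi_1=P_{13}\pi_3$ and $P_{32}P_{21}\pi_1=P_{12}P_{23}\pi_3$. Both $P_{31}$ and $P_{32}P_{21}$ are therefore $O(\varepsilon^2)$.

It follows that $Y_{\{1,2\}}\le P_{32}+O(\varepsilon)$, so the bound on $\kappa_{\{1,2\}}$ gives $P_{21}\le2P_{32}+O(\varepsilon)$. Multiplying by $P_{21}$ yields $P_{21}^2\lesssim\varepsilon^2+\varepsilon P_{21}$, and hence $P_{21}\lesssim\varepsilon$. The mirror argument gives $P_{35},P_{45}\lesssim\varepsilon$. The row sums of $P$ now prove Eq. (12).

Finally, let $w_{\max}$ and $w_{\min}$ be the extreme positive weights. Then

$$
\pi_3\ge\frac1{4Zw_{\max}},\qquad \gamma_{15}=\frac{P_{15}P_{51}}{Zw_{15}}\lesssim\frac{\varepsilon^2}{Zw_{\min}} .
$$

The bound $\pi_3\lesssim\varepsilon\gamma_{15}$ in Eq. (C4) gives $1/H\lesssim\varepsilon^3$. ∎

## Appendix D: Strong selection

On at most three sites, one trait is always a singleton. A lone cooperator earns $-c$, below every defector. A lone defector earns $b$, above every cooperator. The crossing fluxes balance, so the exact drift on the left of Eq. (1) is negative in every mixed state. Stopping at consensus gives $\rho_C<\sum_i\mu_i\pi_i<\rho_D$, which proves (i).

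For (ii) we use the two-pin reduction of Ref. [3]. On the four-cycle $(q,Q,q,1)$, let $Q\to\infty$ at fixed $u=1/(1+q)$. The limiting matrix has

$$
P_{12}=P_{43}=1-u,\qquad P_{14}=P_{41}=u,\qquad P_{23}=P_{32}=1 .
$$

Consensus remains accessible from every configuration, so fixation probabilities are continuous at this limit. The pins 1 and 4 are overwritten only by each other. Once they agree, their trait fixes.

Write $F_-=\phi(-\delta c)$, $F_+=\phi(\delta(b-c))$, $F_b=\phi(\delta b)$ and $\zeta=F_-/F_b$. While $n_1=1$ and $n_4=0$, the followers move on the path of states $(n_2,n_3)=00,10,11$. As $u\to0$, both forward rates tend to $F_-$ and both backward rates tend to $F_b$. The limiting stationary weights are proportional to $(1,\zeta,\zeta^2)$. In these states the fecundity of pin 1 tends to $(F_-,F_+,F_+)$, and that of pin 4 tends to $(1,1,F_b)$.

The pins overwrite each other at rates $uF_1$ and $uF_4$. The expected occupation times before that event, multiplied by $u$, are bounded. By their balance equations, every limit point is a multiple of the stationary weights. From any of the three states, the probability that cooperation wins therefore tends to a number $h$ with

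$$
\frac h{1-h}=\frac{F_-+(\zeta+\zeta^2)F_+}{1+\zeta+\zeta^2F_b}.
$$

Half of the uniform introductions occur at a pin, and the others are lost. Thus $\rho_C\to h/2$ and $\rho_D\to(1-h)/2$.

As $\delta\to\infty$ at fixed $b>c$, the numerator minus the denominator above tends to

$$
\phi_-\Bigl(2-\frac1{\phi_-}-\frac1{\phi_+}\Bigr)>0 .
$$

Hence $h>1/2$ for every sufficiently large $\delta$. Fixing such a $\delta$, then choosing $q$ large and finally $Q$ large, gives $\rho_C>1/4>\rho_D$. ∎
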